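\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf R}
\newcommand{\cB}{\mathcal B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[Error of a finite mode control formula]{A sharp lower bound for the error of a finite mode control formula for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
(a). Inverting the Gramian on the first $m$ Dirichlet eigenfunctions gives an explicit control function for the heat equation, acting on an open subset $\omega$ of a smooth bounded domain $D\subset\R^n$. It removes the first $m$ modes from the final state, but it can excite the others. We show that the remaining state has $L^2$ norm at most $C/\lambda_m$, where $\lambda_m$ is the $m$-th eigenvalue.

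(b). The main result is a matching lower bound in every dimension. Suppose $\omega$ is smooth, $\overline\omega\subset D$, and the initial value is not identically zero outside $\omega$. Then the norm is at least $c/\lambda_m$ for all large $m$, provided the control time avoids a discrete set depending on the initial value. This covers every nonzero finite sum of eigenfunctions.

(c). For such $\omega$, the lower bound holds exactly when the final values of the control functions fail to converge in $L^2(\omega)$.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the accuracy of an explicit formula for null control of the heat equation. Let $D\subset\R^n$, $n\ge1$, be a bounded, connected, smooth domain. Let $\omega\subset D$ be a nonempty open set with characteristic function $\chi$. Given $T>0$, $u_0\in L^2(D)$ and a control function $g$, let $u$ solve
\begin{equation}\label{heat}
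\begin{cases}
\Delta u-\partial_tu=\chi g &\text{in } D\times(0,T],\\
u=0 &\text{on } \partial D\times(0,T],\\
u(\cdot,0)=u_0.
\end{cases}
\end{equation}
The basic existence theorem is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}.

\smallskip
{\it For every $u_0\in L^2(D)$ there is $g\in L^2(\omega\times(0,T))$ such that $u(\cdot,T)=0$.}
\smallskip

Zhang \cite[Theorem 3.1(c), Remark 3.3]{Z} proposed to compute $g$ as follows. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\eta_j$. Let $V_m$ be the span of $\eta_1,\dots,\eta_m$. Solve the positive definite system
\begin{equation}\label{system}
\sum_{j=1}^m\frac{1-e^{-(\lambda_i+\lambda_j)T}}{\lambda_i+\lambda_j}\Big(\int_\omega\eta_i\eta_j\Big)c_j=e^{-\lambda_iT}\int_Du_0\eta_i,\qquad i=1,\dots,m,
\end{equation}
and put
\begin{equation}\label{formula}
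g_m(x,t)=\sum_{j=1}^mc_je^{-\lambda_j(T-t)}\eta_j(x).
\end{equation}
We write $u_m$ for the solution of \eqref{heat} with $g=g_m$.

In \cite{Z} this formula is stated to solve the null control problem when $u_0\in V_m$. The proof there uses the heat kernel truncated to $m$ modes, so what it gives is $u_m(T)\perp V_m$. Multiplication by $\chi$ does not in general preserve $V_m$, and the control also acts on the higher modes. This effect is called spillover \cite{Ba}. Two questions arise.

\smallskip
Question 1: How fast does $u_m(T)$ tend to $0$?

Question 2: Does it vanish, or at least decay faster, when $u_0$ is a finite sum of eigenfunctions?
\smallskip

The functions $g_m$ are bounded in $L^2(\omega\times(0,T))$ \cite[Remark 3.3]{Z}, so Duhamel's formula gives $\|u_m(T)\|_{L^2}=O(\lambda_m^{-1/2})$. In \cite{LR} the spillover is bounded from above and then left to dissipate. Micu and Zuazua \cite{MZ} studied boundary control on an interval. They showed that, for a single initial mode, the adjoint datum of the minimal norm control lies in no Sobolev space of negative order. For the related numerical difficulties see \cite{MuZ} and \cite{BK}. Upper bounds on the final error are known for other methods, such as truncated flatness series \cite{MRR} and penalization \cite{Kw}, \cite{LW}. We know of no earlier lower bound for $u_m(T)$.

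We answer both questions when $\omega$ is smooth and $\overline\omega\subset D$. If $u_0$ is not identically zero outside $\omega$, and $T$ avoids a discrete set, then $\|u_m(T)\|_{L^2}$ has the exact order $1/\lambda_m$. Smoothness of $u_0$ does not improve this order. In particular, Theorem 3.1(c) of \cite{Z} must be read as a statement about the first $m$ modes. See Section 2.

The proof follows the final values $g_m(\cdot,T)$, which converge weakly in $L^2(\omega)$. In Section 3 we show that, for most $T$, some of their energy is lost in the limit. Otherwise the cost of control would grow too slowly as $T\to0$. If $u_m(T)$ were $o(1/\lambda_m)$, the lost energy would have to sit at frequencies far above $\sqrt{\lambda_m}$. This is not an immediate contradiction: an element of $V_m$ normalized on $\omega$ may vary very fast near $\partial\omega$, as a polynomial does near the ends of an interval. We exclude it in Section 4. The tools are an identity that pairs two resolvents and an estimate for the wave equation in $\omega$ with no boundary condition. Section 5 shows that the loss of energy is also necessary for the lower bound.

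\section{The size of the final state}

We write $A=-\Delta$ for the Dirichlet Laplacian on $D$ and $P_m$ for the orthogonal projection onto $V_m$. The norm of $L^2(U)$ is $\|\cdot\|_U$, and $\la a,b\ra_U=\int_Uab$, without conjugation. The subscript is dropped when $U=D$. Initial values are real. Constants $C,c>0$ may change from line to line but never depend on $m$.

\begin{theorem}\label{main}
Let $D\subset\R^n$ be a bounded, connected, smooth domain and $\omega\subset D$ a nonempty open set.

(a). For every $T>0$ there is $C=C(D,\omega,T)$ such that
\[
\|u_m(T)\|\le C\lambda_{m+1}^{-1}\|u_0\|\qquad\text{for all } u_0\in L^2(D),\ m\ge1.
\]

(b). Suppose that $\omega$ has smooth boundary and $\overline\omega\subset D$. Let $u_0\in L^2(D)$ satisfy $\|u_0\|_{D\setminus\omega}>0$. Then there is a set $E\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that for all $T\notin E$,
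\begin{equation}\label{lower}
\liminf_{m\to\infty}\ \lambda_m\|u_m(T)\|>0.
\end{equation}

(c). Let $\omega$ be as in (b), and let $T>0$ be arbitrary. The initial values for which \eqref{lower} fails lie in a proper closed subspace of $L^2(D)$. In particular, \eqref{lower} holds for some eigenfunction $u_0=\eta_j$.
\end{theorem}

\begin{remark}
By Weyl's law the order is $m^{-2/n}$. A nonzero finite sum of eigenfunctions is analytic in $D$, so it satisfies the hypothesis of (b). Also $\|\Delta u_m(T)\|\ge\lambda_m\|u_m(T)\|$, so under \eqref{lower} the final states do not tend to $0$ in $H^2(D)$.
\end{remark}

\begin{remark}
Some condition on $\omega$ is needed, since the formula is exact when $\omega=D$ and $u_0\in V_m$. The theorem concerns the prescribed time $T$: a further period $\delta$ without control reduces the error by a factor $e^{-\delta\lambda_{m+1}}$. We do not decide whether exceptional times occur in (b), or whether (b) extends to nonzero initial values supported in $\overline\omega$.
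\end{remark}

We use two known inequalities, the spectral inequality \cite{LR}, \cite{LZ} and the observability inequality \cite{LR}, \cite{FI}:
\begin{align}
\|\varphi\|&\le Ce^{C\sqrt{\lambda_m}}\|\varphi\|_\omega,&&\varphi\in V_m,\label{spec}\\
\|e^{-\tau A}\varphi\|^2&\le C_\tau\int_0^\tau\|e^{-sA}\varphi\|_\omega^2\,ds,&&\varphi\in L^2(D),\ \tau>0.\label{obs}
\end{align}
It is convenient to reverse time. Put
\[
\phi_m=g_m(\cdot,T),\qquad h_m(s)=e^{-sA}\phi_m,\qquad y_m(s)=u_m(T-s),\qquad r_m=u_m(T).
\]
Then
\begin{equation}\label{rev}
\partial_sh_m=\Delta h_m,\quad \partial_sy_m+\Delta y_m=\chi h_m,\quad y_m(T)=u_0,\quad y_m(0)=r_m.
\end{equation}
On $V_m$ and its complexification define
\[
[a,b]=\int_0^\infty\la e^{-sA}a,e^{-sA}b\ra_\omega\,ds,\qquad [a]=[a,\bar a]^{1/2}.
\]
Clearly $[a]\le C\|a\|$. Integrating the $s$-derivative of the integrand gives
\begin{equation}\label{lyap}
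\la a,b\ra_\omega=[Aa,b]+[a,Ab].
\end{equation}
The system \eqref{system} is equivalent to $P_mr_m=0$, and also to
\begin{equation}\label{weak}
[\phi_m,\varphi]-[e^{-TA}\phi_m,e^{-TA}\varphi]=\la u_0,e^{-TA}\varphi\ra,\qquad\varphi\in V_m.
\end{equation}

The next two lemmas hold for any nonempty open $\omega$.

\begin{lemma}\label{basic}
Let $\|u_0\|\le1$. With constants depending only on $D,\omega,T$, we have
\begin{gather}
\|\phi_m\|_\omega\le C,\qquad \int_0^\delta\|h_m\|_\omega^2\,ds\le C\delta\quad(\delta>0),\label{short}\\
\|r_m\|\le C/\lambda_{m+1},\qquad \|y_m(s)\|\le C(\|r_m\|+s)\quad(0\le s\le T).\label{state}
\end{gather}
Moreover, for all $z\ge2\lambda_m$,
\begin{equation}\label{pair}
\big\la z(z+A)^{-1}\phi_m,\ z(z-A)^{-1}\phi_m\big\ra_\omega=\|\phi_m\|_\omega^2+O(z^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{weak} is $\int_0^T\la h_m,e^{-sA}\varphi\ra_\omega ds$. By \eqref{obs}, this bilinear form is coercive for the norm $[\,\cdot\,]$, uniformly in $m$. Taking $\varphi=\phi_m$ gives $[\phi_m]\le C$, and then $\|e^{-TA/2}\phi_m\|\le C$. Now \eqref{weak} shows that $|[\phi_m,\varphi]|\le C\|e^{-TA}\varphi\|$. Hence, for any function $f$,
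\begin{equation}\label{calc}
|[\phi_m,f(A)\phi_m]|\le C\max_{j\le m}|f(\lambda_j)|e^{-\lambda_jT/2}.
\end{equation}
The bounds \eqref{short} follow, because $\|\phi_m\|_\omega^2=2[\phi_m,A\phi_m]$ and
\begin{equation}\label{convex}
\int_0^\delta\|h_m\|_\omega^2\,ds=[\phi_m]^2-[e^{-\delta A}\phi_m]^2\le2[\phi_m,(1-e^{-\delta A})\phi_m].
\end{equation}
By the Cauchy--Schwarz inequality and an integration by parts,
\begin{equation}\label{laplace}
\int_0^\delta\|h_m\|_\omega\,ds\le C\delta,\qquad\int_0^\infty e^{-as}\|h_m\|_\omega\,ds\le C/a\quad(a>0).
\end{equation}

Duhamel's formula reads
\begin{equation}\label{duh}
y_m(s)=e^{-(T-s)A}u_0-\int_s^Te^{-(s'-s)A}\chi h_m(s')\,ds'.
\end{equation}
Take $s=0$, apply $1-P_m$ and use \eqref{laplace}. This gives the bound for $r_m$. In the same way, the part of $y_m(s)$ with eigenvalues at least $1/s$ has norm at most $Cs$. For the remaining part we integrate \eqref{rev} from $0$ to $s$, which gives the bound $e\|r_m\|+e\int_0^s\|h_m\|_\omega$. This proves \eqref{state}.

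Finally let $a=z(z+A)^{-1}\phi_m$ and $b=z(z-A)^{-1}\phi_m$, the inverses being taken in $V_m$. Then $Aa=z(\phi_m-a)$ and $Ab=z(b-\phi_m)$. By \eqref{lyap},
\[
\la a,b\ra_\omega-\|\phi_m\|_\omega^2=z[\phi_m,b-a]-2[\phi_m,A\phi_m]=[\phi_m,2A^3(z^2-A^2)^{-1}\phi_m].
\]
So \eqref{pair} follows from \eqref{calc}.
\end{proof}

\begin{lemma}\label{limit}
For every $T>0$, the functions $h_m$ converge in $L^2(\omega\times(0,T))$, and the costs $J_m(T)=\int_0^T\|h_m\|_\omega^2ds$ increase to a limit $J(T)$. The functions $\phi_m$ converge weakly in $L^2(\omega)$ to some $p=p(T)$. The limit
\begin{equation}\label{defect}
\Theta(T,u_0):=\lim_{m\to\infty}\|\phi_m-p\|_\omega^2=-J'(T)-\|p(T)\|_\omega^2
\end{equation}
exists. Both $J$ and $\Theta$ are real analytic in $T\in(0,\infty)$.
\end{lemma}

\begin{proof}
For $m'>m$, \eqref{weak} shows that $h_{m'}-h_m$ is orthogonal to $h_m$ in $L^2(\omega\times(0,T))$. Since $J_m$ is bounded, the first two assertions follow. For $f\in C_c^\infty(\omega)$,
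\[
\la\phi_m,f\ra=\int_0^T\la h_m,\ T^{-1}f-(1-s/T)\Delta f\ra\,ds.
\]
Together with \eqref{short}, this proves the weak convergence.

On $V_m$ let $M_T=\int_0^Te^{tA}P_m\chi e^{tA}dt$. Then $\phi_m=e^{TA}M_T^{-1}P_mu_0$ and $J_m=\la u_0,M_T^{-1}P_mu_0\ra$. Differentiation gives
\begin{equation}\label{ham}
J_m'(T)=-\|\phi_m\|_\omega^2.
\end{equation}

Fix $T_0>0$. For complex $T$ with $|T-T_0|\le T_0/4$, \eqref{obs} implies
\[
\|(e^{-TA}-e^{-T_0A})\varphi\|\le C|T-T_0|\,\|e^{-T_0A/2}\varphi\|\le C|T-T_0|\,[\varphi].
\]
So \eqref{weak} can be solved by a Neumann series in a disc about $T_0$ that does not depend on $m$. In this disc $\phi_m$ is holomorphic in $T$ and $[\phi_m]\le C$. Taking $\varphi=A\bar\phi_m$ in \eqref{weak} shows that $\|\phi_m\|_\omega^2=2\operatorname{Re}[\phi_m,A\bar\phi_m]$ is uniformly bounded there. So is $J_m=\la u_0,e^{-TA}\phi_m\ra$.

By Vitali's theorem, $J$ and the $L^2(\omega)$-valued function $p$ extend holomorphically to the disc, and $J_m'\to J'$. Now \eqref{ham} gives \eqref{defect}, and $\Theta$ is analytic.
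\end{proof}

The following propositions are proved in Sections 3 and 4. From here on, $\omega$ has smooth boundary and $\overline\omega\subset D$.

\begin{proposition}\label{nonzero}
If $\Theta(T,u_0)=0$ for all $T>0$, then $u_0=0$ a.e.\ in $D\setminus\omega$.
\end{proposition}

\begin{proposition}\label{gap}
If $\Theta(T,u_0)>0$, then \eqref{lower} holds.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) is contained in \eqref{state}. For (b), let $E$ be the zero set of the analytic function $\Theta(\cdot,u_0)$ and apply the two propositions.

For (c), fix a time $T_0$. By linearity and \eqref{short}, $\Theta(T_0,\cdot)^{1/2}$ is a continuous seminorm on $L^2(D)$. It suffices to show that it is not identically zero. Suppose it is, and write $\phi_m(T,u_0)$ to display the data. Take $u_0=\eta_1$ and $T>T_0$.

By Lemma \ref{limit}, the states $v_m=u_m(T-T_0)$ converge in $L^2(D)$ to some $v$. On $[T-T_0,T]$ the control $g_m$ has the form \eqref{formula} and removes the first $m$ modes. By uniqueness, $\phi_m(T,\eta_1)=\phi_m(T_0,v_m)$. Hence, by \eqref{short},
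\[
\|\phi_m(T,\eta_1)-\phi_m(T_0,v)\|_\omega\le C\|v_m-v\|\to0.
\]
So $\Theta(T,\eta_1)=\Theta(T_0,v)=0$ for all $T>T_0$. By analyticity $\Theta(\cdot,\eta_1)\equiv0$, contrary to Proposition \ref{nonzero}.
\end{proof}

\section{The final value of the control function}

In this section we bound $\phi_m$, one frequency range at a time, in terms of $r_m$. No constant here depends on $T$ or $u_0$.

We begin with a local form of backward uniqueness. It uses the Gaussian weight and the Hermite operator, as in the work of Poon \cite{Po} and Escauriaza \cite{Es}. The useful feature is that the gain is $R\rho/s_0$, rather than $\rho^2/s_0$.

\begin{lemma}\label{ball}
Let $0<\rho\le R/2$ and $s_0>0$. Suppose $y\in C([0,6s_0],L^2(B_R))$ solves $\partial_sy+\Delta y=0$, and put $Y^2=s_0^{-1}\int_0^{6s_0}\|y\|_{B_R}^2ds$. Then, with $C=C(n)$,
\[
\sup_{0\le s\le s_0}\|y(s)\|_{B_{R-\rho}}\le Ce^{R^2/s_0}\|y(0)\|_{B_R}+C\Big(1+\frac{s_0}{\rho^2}\Big)e^{-R\rho/(32s_0)}\,Y.
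\]
\end{lemma}

\begin{proof}
Center the balls at $0$ and let $R_1=R-\rho/2$. Take a cutoff $\zeta$ that equals $1$ on $B_{R_1}$ and is supported in $B_{R-\rho/4}$. Then $F=(\partial_s+\Delta)(\zeta y)$ vanishes on $B_{R_1}$. The local energy estimate gives
\begin{equation}\label{cacc}
\sup_{s\le5s_0}\|\zeta y(s)\|_{\R^n}+\int_0^{5s_0}\|F\|_{\R^n}\,ds\le C(1+s_0/\rho^2)Y.
\end{equation}

Put $\tau=s+s_0$ and $x=\sqrt\tau\,\xi$. Let $v$ and $\tilde F$ denote $\zeta y$ and $F$ in these variables. Then
\[
\partial_\tau v=\tau^{-1}\mathcal Nv+\tilde F,\qquad\mathcal N=-\Delta_\xi+\tfrac12\xi\cdot\nabla_\xi.
\]
The operator $\mathcal N$ is self-adjoint and nonnegative in $L^2(e^{-|\xi|^2/4}d\xi)$, whose norm we denote by $\|\cdot\|_G$.

Fix $\tau_*\in[s_0,2s_0]$ and set $\alpha=R_1^2/(8\tau_*)$. On the spectral subspace $\mathcal N\le\alpha$, integrate the equation from $s_0$ up to $\tau_*$. On its complement, integrate from $3\tau_*$ down to $\tau_*$. We obtain
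\[
\|v(\tau_*)\|_G\le2^\alpha\|v(s_0)\|_G+3^{-\alpha}\|v(3\tau_*)\|_G+\int_{s_0}^{3\tau_*}(\tau_*/\tau)^\alpha\|\tilde F\|_G\,d\tau.
\]
The support of $F$ gives $\|\tilde F\|_G\le\tau^{-n/4}e^{-\alpha\tau_*/\tau}\|F\|_{\R^n}$. Also $w^\alpha e^{-\alpha w}\le e^{-\alpha}$ for all $w>0$. So, by \eqref{cacc}, the last two terms are at most $Cs_0^{-n/4}e^{-\alpha}(1+s_0/\rho^2)Y$. On the other hand,
\[
\|v(\tau_*)\|_G\ge\tau_*^{-n/4}e^{-(R-\rho)^2/(8\tau_*)}\|y(\tau_*-s_0)\|_{B_{R-\rho}}.
\]
Since $R_1^2-(R-\rho)^2\ge R\rho/2$, the lemma follows.
\end{proof}

To measure frequencies in $\omega$, let $\cB$ be the positive square root of the operator $\Delta^2$ in $L^2(\omega)$ with clamped boundary conditions. Its domain is $H_0^2(\omega)$, its spectrum is discrete, and $\|\cB f\|_\omega=\|\Delta f\|_\omega$. Let $\Pi_\Lambda$ be its spectral projection for the interval $[\Lambda,2\Lambda)$.

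For a finite sum $f$ of eigenfunctions of $\cB$, put
\[
W(s)=e^{-s\cB}f,\qquad Z=-(\partial_s+\Delta)W=(\cB-\Delta)W.
\]
Since $\partial_s^2W=\Delta^2W$ and $W(s)\in H_0^2(\omega)$, we have
\begin{equation}\label{test}
\partial_sZ=\Delta Z\ \text{ in }\omega,\qquad\frac d{ds}\la h_m,W\ra_\omega=-\la h_m,Z\ra_\omega.
\end{equation}

\begin{lemma}\label{block}
There is $\Lambda_0=\Lambda_0(D,\omega)$ with the following property. Let $\Lambda\ge\Lambda_0$ and $2\le\ell\le\Lambda^{1/8}$, and suppose $s_0:=\ell/\Lambda\le T/6$. Assume that
\[
\int_0^{s_0}\|h_m\|_\omega^2\,ds\le M^2s_0,\qquad\sup_{0\le s\le6s_0}\|y_m(s)\|\le Ms_0.
\]
Then for every positive integer $N$,
\[
\|\Pi_\Lambda\phi_m\|_\omega\le C_N\big(\ell^{-N}M+e^{2\ell^5}\Lambda\|r_m\|\big).
\]
\end{lemma}

\begin{proof}
Let $d(x)=\operatorname{dist}(x,\omega)$, $\rho=\ell^{-1}\Lambda^{-1/2}$ and $R=\ell^3\Lambda^{-1/2}$. Then
\[
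R\le\Lambda_0^{-1/8},\qquad R/\rho=\ell^4,\qquad R\rho/s_0=\ell,\qquad R^2/s_0=\ell^5,\qquad s_0/\rho^2=\ell^3.
\]

{\it Step 1. A bound for $y_m$ in the layer $U=\{2\rho\le d\le3\rho\}$.}

Call a point $a$ admissible if $B_R(a)\subset D\setminus\overline\omega$. Let $x\in U$, and let $a_0$ be the point on the same outer normal with $d(a_0)=R+\rho/2$. If $\Lambda_0$ is large, this point exists, and every $a\in B_{\rho/2}(a_0)$ is admissible and satisfies $|x-a|<R-\rho$.

Square the inequality of Lemma \ref{ball} on $B_R(a)$ and integrate over all admissible $a$. Each point of $U$ is counted with weight at least $c\rho^n$ on the left. Each point of $D$ is counted with weight at most $CR^n$ on the right. Therefore
\begin{equation}\label{layer}
\sup_{s\le s_0}\|y_m(s)\|_U\le C\ell^{2n}\big(e^{\ell^5}\|r_m\|+\ell^3e^{-\ell/32}Ms_0\big).
\end{equation}

{\it Step 2. Extension of $Z$ across $\partial\omega$.}

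Let $f=\Pi_\Lambda f$ with $\|f\|_\omega=1$. Elliptic regularity for $\Delta^2$ gives
\[
\|Z(s)\|_{H^l(\omega)}\le C_l\Lambda^{1+l/2}e^{-\Lambda s},\qquad l=0,1,2,\dots
\]
Let $\mathcal X$ be a linear extension operator, bounded from $H^l(\omega)$ to $H^l(\R^n)$ for all $l$. Let $\zeta$ be a cutoff equal to $1$ on $\{d\le2\rho\}$ and to $0$ on $\{d\ge3\rho\}$. Put $\tilde Z=\zeta\mathcal XZ$. By \eqref{test},
\[
(\partial_s-\Delta)\tilde Z=\zeta q-q',\qquad q=(\mathcal X\Delta-\Delta\mathcal X)Z,\quad q'=2\nabla\zeta\cdot\nabla\mathcal XZ+(\Delta\zeta)\mathcal XZ.
\]
The function $q$ vanishes in $\omega$. Integrating $l$ times along normals, we get
\[
\|\zeta q\|\le C_l\rho^l\|q\|_{H^l}\le C_l\ell^{-l}\Lambda^2e^{-\Lambda s}.
\]
The function $q'$ is supported in $U$, and $\|q'\|\le C\ell^2\Lambda^2e^{-\Lambda s}$.

{\it Step 3. Conclusion.}

Consider $I(s)=\la h_m,W\ra_\omega+\la y_m,\tilde Z\ra$. By \eqref{rev} and \eqref{test}, we have $I'=\la y_m,\zeta q-q'\ra$. Hence
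\[
\int_0^{s_0}|I'|\,ds\le C_l\ell^{1-l}M+C\ell^2\Lambda\sup_{s\le s_0}\|y_m(s)\|_U.
\]
Choose $s_1\in[s_0/2,s_0]$ with $\|h_m(s_1)\|_\omega\le2M$. Then $|I(s_1)|\le CM\ell e^{-\ell/2}$. Finally $|I(0)-\la\phi_m,f\ra_\omega|\le C\Lambda\|r_m\|$. Take $l=N+1$ and insert \eqref{layer}. This bounds $|\la\phi_m,f\ra_\omega|$ as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonzero}]
We may assume $\|u_0\|\le1$. Let $T\le1$ be small and write $J=J(T)$. By \eqref{duh}, $\|y_m(s)\|\le1+\sqrt J$.

{\it Step 1. We claim that}
\begin{equation}\label{trace}
\|p(T)\|_\omega^2\le CT^{-3/2}(1+J).
\end{equation}

Put $\Lambda_1=T^{-3/2}$. Suppose first that $f$ is a unit vector with $\cB$-spectrum below $\Lambda_1$. Since $\|Z\|_\omega\le2\|\cB W\|_\omega$, we have $\int_0^\infty\|Z\|_\omega^2ds\le2\Lambda_1$. Integrate \eqref{test} from $0$ to $s$ and average over $s\in(0,T)$. This gives
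\[
|\la\phi_m,f\ra_\omega|\le\big(T^{-1/2}+\sqrt{2\Lambda_1}\big)\sqrt J.
\]

Next let $\Lambda=2^i\Lambda_1$, $i\ge0$, and $\ell=\Lambda^{1/8}$. Then $s_0\le T^{21/16}\le T/6$. So Lemma \ref{block} applies with $M=\Lambda(1+\sqrt J)$ and $N=16$. Let $m\to\infty$ with $T$ and $\Lambda$ fixed. Since $r_m\to0$, we obtain $\|\Pi_\Lambda p\|_\omega\le C\Lambda^{-1}(1+\sqrt J)$. Summing over $i$ proves \eqref{trace}.

{\it Step 2. The cost is too small.}

If $\Theta\equiv0$, then \eqref{defect} and \eqref{trace} give $-J'\le CT^{-3/2}(1+J)$. Therefore
\begin{equation}\label{cheap}
J(T)=O\big(e^{C/\sqrt T}\big)\qquad\text{as } T\to0.
\end{equation}
Fix a ball $B_R\subset D\setminus\overline\omega$; constants may now depend on it. Apply Lemma \ref{ball} to $y_m$ with $\rho=R/2$ and $s_0=T/6$. It gives
\[
\limsup_{m\to\infty}\|y_m(T/6)\|_{B_{R/2}}\le Ce^{-c/T}(1+\sqrt J).
\]
The Dirichlet heat kernel is dominated by the Euclidean one. So \eqref{duh} gives
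\[
\|y_m(T/6)-e^{-5TA/6}u_0\|_{B_{R/2}}\le Ce^{-c/T}\sqrt J.
\]
By \eqref{cheap}, both right sides tend to $0$ as $T\to0$. Hence $u_0=0$ in $B_{R/2}$. The ball was arbitrary, and $\partial\omega$ has measure zero.
\end{proof}

\section{A resolvent estimate in the subdomain}

We now prove Proposition \ref{gap}. Write $\mu=\sqrt{\lambda_m}$ and assume $\mu\ge1$. Let $\omega_t$ be the set of points of $\omega$ at distance more than $t$ from $\partial\omega$, and let $\Gamma_t=\partial\omega_t$. Fix $t_1>0$ so small that this distance is smooth in $\overline\omega$ wherever it is at most $2t_1$. We denote by $\nu$ the outer normal of $\Gamma_t$ and by $\nabla'$ the tangential gradient.

The first lemma contains two inequalities of Bernstein type. Using inscribed curves for this purpose is a classical device for polynomials; see \cite{DP} and its references.

\begin{lemma}\label{bern}
For $\varphi\in V_m$, $0\le t\le t_1$ and $0<\ve\le t_1$,
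\begin{gather}
\|\nabla'\varphi\|_{\Gamma_t}\le C\mu\|\varphi\|_{\Gamma_t}+C\|\varphi\|_{H^1(\omega)},\label{tan}\\
\mu^{-1}\|\nabla\varphi\|_{\omega_\ve}+\mu^{-2}\|\Delta\varphi\|_{\omega_\ve}\le C_\ve\|\varphi\|_\omega.\label{int}
\end{gather}
\end{lemma}

\begin{proof}
If $\varphi=\sum a_j\eta_j$, then $\sum a_j\cosh(\sqrt{\lambda_j}\,x_{n+1})\eta_j(x)$ is harmonic in $D\times\R$. By interior analyticity and \eqref{spec}, $\varphi$ extends holomorphically to a fixed complex neighborhood of $\overline\omega$. It is bounded there by $Ce^{C\mu}\|\varphi\|_\omega$.

Let $\gamma(\theta)=b_0+b_1\cos\theta+b_2\sin\theta$ be any ellipse contained in $\overline\omega$, possibly degenerate. The $l$-th Fourier coefficient of $\varphi\circ\gamma$ is then at most $Ce^{C\mu-c|l|}\|\varphi\|_\omega$. Fix $\psi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and a large constant $C'$. The Fourier multiplier $\psi(l/(C'\mu))$ reproduces $\varphi\circ\gamma$ with an error $O(e^{-\mu}\|\varphi\|_\omega)$ in $C^2$. The $i$-th derivative of its kernel is $O(\mu^{i+1}(1+\mu|\theta|)^{-4})$. Hence, for $i=1,2$,
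\begin{equation}\label{curve}
|(\varphi\circ\gamma)^{(i)}(0)|^2\le C\mu^{2i}\int_{-\pi}^\pi\frac{\mu\,|\varphi(\gamma(\theta))|^2}{(1+\mu|\theta|)^4}\,d\theta+Ce^{-\mu}\|\varphi\|_\omega^2.
\end{equation}
To get \eqref{int}, take $\gamma=x+\ve\mathbf e\sin\theta$ with $\mathbf e$ a coordinate vector, and integrate over $x\in\omega_\ve$.

For \eqref{tan}, let $\mathbf e(x)$ be the tangential part of a coordinate vector at $x\in\Gamma_t$. With a small fixed $a>0$, take
\[
\gamma_x(\theta)=x+a\sin\theta\,\mathbf e(x)-a(1-\cos\theta)\nu(x).
\]
This curve lies in the closed ball of radius $a$ about $x-a\nu(x)$, and hence in $\overline{\omega_t}$. Its distance from $\Gamma_t$ is $O(\theta^2)$. Let $x_\theta$ be the point of $\Gamma_t$ nearest to $\gamma_x(\theta)$. For small $a$, the map $x\mapsto x_\theta$ is a diffeomorphism of $\Gamma_t$, close to the identity in $C^1$. Integration along the normal from $x_\theta$ to $\gamma_x(\theta)$ gives
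\[
\int_{\Gamma_t}|\varphi(\gamma_x(\theta))|^2\,dS(x)\le C\|\varphi\|_{\Gamma_t}^2+C\theta^2\|\nabla\varphi\|_\omega^2.
\]
Insert this in \eqref{curve} with $i=1$, and use $\int\mu\theta^2(1+\mu|\theta|)^{-4}d\theta\le C\mu^{-2}$. Summing over the coordinate vectors proves \eqref{tan}.
\end{proof}

We need a norm that discounts frequencies far above $\mu$:
\[
\|f\|_*=\|(1+\mu^{-2}\cB)^{-1/8}f\|_\omega.
\]
The domain of $\cB^{1/8}$ is the interpolation space $H^{1/4}(\omega)$. Multiplication by the characteristic function of $\omega_t$ is bounded on this space, uniformly for $0\le t\le t_1$; see \cite[Chapter 1, Section 11]{LM}. Consequently
\begin{equation}\label{dual}
|\la f,q\ra_{\omega_t}|\le C\|f\|_*\big(\|q\|_\omega+\mu^{-1/4}\|q\|_{H^{1/4}(\omega)}\big).
\end{equation}
Fix a real function $\beta\in C_c^\infty(1,2)$ with $\int\beta^2=1$. For $k>\mu$, let $R_k=k^2(k^2-A)^{-1}$, acting on $V_m$.

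\begin{lemma}[main lemma]\label{resolvent}
There is $K=K(D,\omega)\ge2$ with the following property. Let $\kappa=K\mu$ and $\varphi\in V_m$, and put
\[
F(\tau)=\int\beta(k/\kappa)\,e^{ik\tau}R_k\varphi\,\frac{dk}\kappa,\qquad\tau\in\R.
\]
Then
\[
\sup_\tau\|F(\tau)\|_\omega^2\le C\|\varphi\|_\omega\big(\|\varphi\|_*+\mu^{-1}\|\varphi\|_\omega\big).
\]
\end{lemma}

\begin{proof}
Normalize $\|\varphi\|_\omega=1$. The function $F$ is a Schwartz function of $\tau$ with values in the complexification of $V_m$. It solves the wave equation
\begin{equation}\label{wave}
\Delta F-\partial_\tau^2F=\sigma(\tau)\varphi,\qquad\sigma(\tau)=\kappa^2\int\beta(k)k^2e^{ik\kappa\tau}dk.
\end{equation}
Here $\|\sigma\|_{L^1}\le C\kappa$, $\|\sigma\|_{L^2}^2\le C\kappa^3$ and $\|\sigma\|_{L^\infty}\le C\kappa^2$.

The Fourier transform of $F$ in $\tau$ is supported in $[\kappa,2\kappa]$. So, for any Hilbert seminorm in $x$, each $\partial_\tau$ changes the $L^2_\tau$ and $L^\infty_\tau$ norms by a factor comparable to $\kappa$. Also the $L^\infty_\tau$ norm is at most $C\sqrt\kappa$ times the $L^2_\tau$ norm. We use these facts freely.

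Let $X$ be a smooth vector field equal to $\nu$ on $\Gamma_t$ for all $t\le t_1$. With the energy density $\mathfrak e=|\partial_\tau F|^2+|\nabla F|^2$, define
\begin{gather*}
\mathcal E_\infty=\sup_\tau\int_\omega\mathfrak e,\qquad\mathcal E_1=\int_\R\int_\omega\mathfrak e,\qquad\Phi(t)=\int_\R\int_{\Gamma_t}\mathfrak e,\\
S=\sup_{0\le t\le t_1}\int_\R|\sigma|\Big(|\la\varphi,X\cdot\nabla F\ra_{\omega_t}|+|\la\varphi,\partial_\tau F\ra_\omega|\Big)d\tau.
\end{gather*}
Until $K$ is chosen, the constants do not depend on it.

{\it Step 1. The flux through $\Gamma_t$.}

Multiply \eqref{wave} by $2X\cdot\nabla\bar F$, take real parts and integrate over $\omega_t\times\R$. This is the Rellich--Morawetz identity. Its interior terms are bounded by $C\mathcal E_1$, so
\[
\int_\R\int_{\Gamma_t}\big(|\partial_\tau F|^2+|\partial_\nu F|^2-|\nabla'F|^2\big)\le C(\mathcal E_1+S).
\]
By \eqref{tan},
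\[
\int_\R\int_{\Gamma_t}|\nabla'F|^2\le CK^{-2}\int_\R\int_{\Gamma_t}|\partial_\tau F|^2+C\mathcal E_1.
\]
For large $K$ we conclude that
\begin{equation}\label{flux}
\Phi(t)\le C(\mathcal E_1+S),\qquad0\le t\le t_1.
\end{equation}

{\it Step 2. The energy.}

By \eqref{int}, $\int_\R\int_{\omega_\ve}|\nabla F|^2\le C_\ve K^{-2}\mathcal E_1$. By \eqref{wave} and \eqref{int},
\[
\int_\R\int_{\omega_\ve}|\partial_\tau F|^2\le\kappa^{-2}\int_\R\int_{\omega_\ve}|\Delta F-\sigma\varphi|^2\le C_\ve K^{-4}\mathcal E_1+C\kappa.
\]
The energy in $\omega\setminus\omega_\ve$ is $\int_0^\ve\Phi(t)dt$. Hence
\[
\mathcal E_1\le C\ve(\mathcal E_1+S)+C_\ve K^{-2}\mathcal E_1+C\kappa.
\]
We first fix $\ve$ small and then $K$ large, to obtain $\mathcal E_1\le C(S+\kappa)$.

The usual energy identity, integrated from $\tau=-\infty$, gives $\mathcal E_\infty\le\Phi(0)+2S$. Together with \eqref{flux}, this yields
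\begin{equation}\label{energy}
\mathcal E_\infty+\Phi(0)\le C(S+\kappa).
\end{equation}
Since $S\le C\kappa\sqrt{\mathcal E_\infty}$, it follows that $\mathcal E_\infty+\Phi(0)\le C\kappa^2$.

{\it Step 3. A better bound for $S$.}

By Step 2 and \eqref{wave}, uniformly in $\tau$,
\[
\|F\|_\omega\le C,\qquad\|F\|_{H^1(\omega)}\le C\kappa,\qquad\|\Delta F\|_\omega\le C\kappa^2,\qquad\|F\|_{H^1(\Gamma_0)}\le C\kappa^{3/2}.
\]
Write $F=F_1+F_2$ in $\omega$, with $F_1\in H_0^1(\omega)$ and $F_2$ harmonic. Both have $H^1$ norm at most $C\kappa$. Elliptic regularity gives $\|F_1\|_{H^2}\le C\kappa^2$ and $\|F_2\|_{H^{3/2}}\le C\kappa^{3/2}$. By interpolation, $\|F\|_{H^{5/4}(\omega)}\le C\kappa^{5/4}$.

Thus both $q=X\cdot\nabla F$ and $q=\partial_\tau F$ satisfy $\|q\|_\omega\le C\kappa$ and $\|q\|_{H^{1/4}(\omega)}\le C\kappa^{5/4}$. Now \eqref{dual} shows that $S\le C\kappa^2\|\varphi\|_*$. By \eqref{energy},
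\[
\sup_\tau\|F\|_\omega^2\le C\kappa^{-2}\mathcal E_\infty\le C(\|\varphi\|_*+\kappa^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{gap}]
Fix $T$ and assume $\|u_0\|\le1$. Suppose \eqref{lower} fails. Then along a subsequence there are numbers $\ve_m>\|r_m\|$ with $\lambda_m\ve_m\to0$. All limits below are taken along this subsequence. We will show that $\Theta(T,u_0)=0$.

{\it Step 1. We claim that $\|\phi_m-p\|_*\to0$.}

Fix large numbers $\Lambda_1$ and $Q$. For $\Lambda=2^i\Lambda_1\le Q\lambda_m$, $i\ge0$, choose
\[
\ell=\min\Big\{\Lambda^{1/8},\ \Big(\frac14\log\frac1{\Lambda\ve_m}\Big)^{1/5}\Big\}.
\]
For large $m$ we have $\ell\ge2$ and $\ve_m\le\Lambda^{-1}\le s_0\le T/6$. By Lemma \ref{basic}, the hypotheses of Lemma \ref{block} then hold with $M=C$. Taking $N=10$, we get
\[
\|\Pi_\Lambda\phi_m\|_\omega\le C\ell^{-10}+C(\Lambda\ve_m)^{1/2}\le C\Lambda^{-1}+C\Big(\log\frac1{\Lambda\ve_m}\Big)^{-2}.
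\]
The sum over these $\Lambda$ is at most $C/\Lambda_1+C/|\log(Q\lambda_m\ve_m)|$, and the last term tends to $0$.

The spectral subspace of $\cB$ below $\Lambda_1$ is finite dimensional, so there $\phi_m\to p$ strongly. The part of $\phi_m$ above $Q\lambda_m$ has $*$-norm at most $CQ^{-1/8}$. Hence
\[
\limsup\|\phi_m-p\|_*\le C/\Lambda_1+\|\mathbf 1_{[\Lambda_1,\infty)}(\cB)p\|_\omega+CQ^{-1/8}.
\]
Letting $\Lambda_1,Q\to\infty$ proves the claim.

{\it Step 2. Averaging the resolvent identity.}

For $\kappa\le k\le2\kappa$, let
\[
G_k=k^2(k^2+A)^{-1}\phi_m=k^2\int_0^\infty e^{-k^2s}h_m(s)\,ds.
\]
We apply \eqref{pair} with $z=k^2$ and average in $k$. Since $\|\phi_m\|_\omega^2\to\|p\|_\omega^2+\Theta$, this gives
\begin{equation}\label{avg}
\|p\|_\omega^2+\Theta=\lim\int\beta^2(k/\kappa)\la G_k,R_k\phi_m\ra_\omega\frac{dk}\kappa.
\end{equation}
By \eqref{laplace}, $\|(\kappa\partial_k)^iG_k\|_\omega\le C$ for $i=0,1,2$. So Fourier inversion gives
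\begin{equation}\label{fourier}
\beta(k/\kappa)G_k=\int_\R e^{ik\tau}\mathcal G(\tau)\,d\tau,\qquad\int_\R\|\mathcal G(\tau)\|_\omega\,d\tau\le C.
\end{equation}
For $f\in C_c^\infty(\omega)$ we have $\la G_k-\phi_m,f\ra=k^{-2}\la G_k,\Delta f\ra$. Hence $G_k\to p$ weakly in $L^2(\omega)$, uniformly in $k\in[\kappa,2\kappa]$.

Let $0<\ve<1$. Choose a fixed finite sum of eigenfunctions $\varphi_0$ with $\|\varphi_0-p\|_\omega\le\ve$. In \eqref{avg}, split $\phi_m=\varphi_0+\varphi$; for large $m$ both parts lie in $V_m$. Since $R_k\varphi_0\to\varphi_0$ uniformly in $k$, the first part contributes
\[
\la p,\varphi_0\ra_\omega=\|p\|_\omega^2+O(\ve).
\]
By \eqref{fourier}, the second part contributes $\int_\R\la\mathcal G(\tau),F(\tau)\ra_\omega d\tau$, with $F$ as in Lemma \ref{resolvent}. We have $\|\varphi\|_\omega\le C$, and $\limsup\|\varphi\|_*\le\ve$ by Step 1. So that lemma bounds this contribution by $C\sqrt\ve+o(1)$.

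Thus $\Theta\le C\sqrt\ve$ for every $\ve\in(0,1)$, and $\Theta=0$.
\end{proof}

\section{A criterion for faster decay}

We close with the converse of Proposition \ref{gap}. It shows that the spillover reflects a Gibbs type phenomenon of the control functions at the final time.

\begin{proposition}
Let $D$ and $\omega$ be as in Theorem \ref{main}(b), and let $T>0$, $u_0\in L^2(D)$. Exactly one of the following holds.

(i). The functions $g_m(\cdot,T)$ converge strongly in $L^2(\omega)$, and $\|u_m(T)\|=o(1/\lambda_m)$.

(ii). They converge weakly but not strongly, and $c/\lambda_m\le\|u_m(T)\|\le C/\lambda_m$ for all large $m$.
\end{proposition}

\begin{proof}
If $\Theta>0$, then (ii) holds by Lemma \ref{limit}, Proposition \ref{gap} and Theorem \ref{main}(a).

Suppose $\Theta=0$, so that $\phi_m\to p$ strongly. Fix $Q>0$ and let $\delta=Q/\lambda_m$. By \eqref{convex}, and by \eqref{calc} with $f(\lambda)=1-e^{-\delta\lambda}-\delta\lambda$,
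\[
\frac1\delta\int_0^\delta\|h_m\|_\omega^2\,ds\le\|\phi_m\|_\omega^2+C\delta\longrightarrow\|p\|_\omega^2.
\]
For $f\in C_c^\infty(\omega)$, \eqref{laplace} gives $|\la h_m(s)-\phi_m,f\ra|\le Cs\|\Delta f\|$. So $\delta^{-1}\int_0^\delta h_m\,ds\to p$ weakly in $L^2(\omega)$. Expanding the square, we obtain
\[
\frac1\delta\int_0^\delta\|h_m-p\|_\omega^2\,ds\to0.
\]
Apply $1-P_m$ to \eqref{duh} at $s=0$, and split the integral at $\delta$. Using \eqref{laplace} on $(\delta,T)$, we find
\[
\lambda_m\|r_m\|\le o(1)+\|(1-P_m)\chi p\|+\lambda_m\int_0^\delta\|h_m-p\|_\omega\,ds+Ce^{-Q/2}.
\]
Letting $m\to\infty$ and then $Q\to\infty$ gives (i).
\end{proof}

\end{document}
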